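\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Asymptotic expansions in all widths\\ for normalized neural networks of arbitrary depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider feed-forward networks trained by stochastic gradient descent, in which the hidden layer $\ell$ has width $N_\ell$ and is normalized by $N_\ell^{-\gamma_\ell}$, $\gamma_\ell\in[1/2,1]$. For two hidden layers, Yu and Spiliopoulos expanded the output as $N_2\to\infty$, with $N_1$ and the time horizon fixed, and proved the first two corrections. We prove an expansion to every order, at every depth and in all widths simultaneously, with no relation imposed between the widths. Up to a term that propagates the initial output, the network is described by one deterministic smooth function of the numbers $N_\ell^{\gamma_\ell-1}$ and $N_\ell^{1-2\gamma_\ell}$. The error is $O((\min_\ell N_\ell)^{-1/2})$ in every $L^p$, uniformly in the exponents, and this order is optimal. If the limit kernel has a spectral gap and the outer exponent is less than one, the expansion holds uniformly over all training times. As applications, we determine how each layer affects the variance of the output and the number of steps needed to fit the data.
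\end{abstract}

\section{Introduction}

Much of what is known mathematically about the training of neural networks comes from limits in which the number of hidden units grows. The limit depends on how the layers are normalized. Division by the square root of the width leads to the neural tangent kernel \cite{JGH,Du}, while division by the width leads to mean-field equations \cite{CB,MMN,RVE,SS}. This paper is concerned with the whole range between the two, with a separate exponent for each layer.

Let us consider a network with $m\ge2$ hidden layers,
\begin{equation}\label{eq:net}
z^1_i(x)=W^1_i\cdot x,\qquad z^{\ell+1}_i(x)=\frac1{N_\ell^{\gamma_\ell}}\sum_{j=1}^{N_\ell}W^{\ell+1}_{ij}\sigma(z^\ell_j(x))\quad(1\le\ell\le m),\qquad g(x)=z^{m+1}(x),
\end{equation}
where $x\in\R^d$, $N_{m+1}=1$ and $\gamma_\ell\in[1/2,1]$. With each hidden layer we associate the two numbers
\[
\eps_\ell=N_\ell^{\gamma_\ell-1},\qquad q_\ell=N_\ell^{1-2\gamma_\ell},
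\]
which lie in $(0,1]$ and satisfy $\eps_\ell^2q_\ell=1/N_\ell$. We abbreviate $N=N_m$, $\eps=\eps_m$ and $N_*=\min_{1\le\ell\le m}N_\ell$, and we put $N_0=\eps_0=1$. The weights are trained by stochastic gradient descent (SGD) for the quadratic loss,
\begin{equation}\label{eq:sgd}
W^\ell_{k+1}=W^\ell_k+\alpha_\ell\,(y_k-g_k(x_k))\nabla_{W^\ell}g_k(x_k),\qquad \alpha_\ell=\frac{N_{\ell-1}N_\ell}{N_m}\prod_{i=\ell-1}^m\eps_i^2 ,
\end{equation}
and $h_t=g_{\lfloor Nt\rfloor}$ is the time-scaled output. The $\alpha_\ell$ are the learning rates proposed by Yu and Spiliopoulos in \cite[Section 4]{YS}. The initial output is $h_0=N^{1/2-\gamma_m}G$, where
\[
G(x)=N^{-1/2}\sum_{i=1}^NW^{m+1}_{0,i}\sigma(z^m_{0,i}(x))
\]
is asymptotically Gaussian.

Following their work on shallow networks \cite{YS0}, Yu and Spiliopoulos \cite{YS} studied the case $m=2$, with $\gamma_1,\gamma_2\in(1/2,1)$, $N_1$ fixed and $N_2\to\infty$. On a bounded time interval and on the training inputs they obtained
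\begin{equation}\label{eq:YS}
h_t\approx\sum_{j(1-\gamma_2)\le\gamma_2-1/2}N_2^{-j(1-\gamma_2)}Q_{j,t}+N_2^{1/2-\gamma_2}e^{-tA}G ,
\end{equation}
where $A$ is the limit kernel. Their theorems identify the limit and two corrections in the sense of weak convergence, which establishes \eqref{eq:YS} for $\gamma_2\le5/6$. The further terms are derived by substituting the expansion into the equations. The limit $N_1\to\infty$ is left open there, and no proofs are given for $m\ge3$.

Loosely stated, our main result is that for every depth, as all the widths grow in an arbitrary way,
\begin{equation}\label{eq:informal}
h_t=\sum_{\mathbf j,\mathbf k}Q_{\mathbf j,\mathbf k,t}\prod_{\ell=1}^mN_\ell^{-j_\ell(1-\gamma_\ell)}\prod_{\ell=1}^{m-1}N_\ell^{-k_\ell(2\gamma_\ell-1)}+N_m^{1/2-\gamma_m}e^{-tA}G+O(N_*^{-1/2}).
\end{equation}
Here the exponents lie in $(1/2,1)$, the sum is finite, and the coefficients are deterministic and depend neither on the widths nor on the exponents. The sum is a Taylor polynomial of a smooth function on $[0,1]^{2m-1}$. With that function in place of the sum, the estimate is uniform over $\gamma_\ell\in[1/2,1]$, endpoints included (Theorem \ref{thm:joint}). If one conditions on the inner layers, as in \cite{YS}, the error is $O(N_m^{-1/2})$ for arbitrary inner widths (Theorem \ref{thm:outer}). In particular, \eqref{eq:YS} holds for every $\gamma_2\in(1/2,1)$. Both results apply to test inputs. For $\gamma_m<1$ they extend to polynomially long horizons, and to the infinite horizon if $A$ has a spectral gap (Theorem \ref{thm:long}). The remainder is of optimal order (Proposition \ref{prop:opt}).

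The joint limit shows effects that cannot be seen when $N_1$ is fixed. Under a nondegeneracy assumption, the variance of the output and the smallest eigenvalue of $A$ are of the respective orders
\[
\sigma(0)^2q_m+q_1\cdots q_m+O(N_*^{-1})\qquad\text{and}\qquad q_1\cdots q_{m-2}.
\]
Thus the dominance of the outer layer found in \cite{YS} persists for the sigmoid, whereas for $\tanh$ all layers enter the variance symmetrically. Moreover, an exponent $\gamma_\ell>1/2$ with $\ell\le m-2$ slows the kernel dynamics by a power of the width.

Let us describe the closest earlier work besides \cite{YS0,YS}. For $\gamma_1=\dots=\gamma_m=1$, Nguyen and Pham proved a quantitative joint limit \cite{NP} and a central limit theorem \cite{PN}. Chen, Vanden-Eijnden and Bruna \cite{CVB} obtained the joint limit of gradient flow for $m=2$, $\gamma_2=1$ and $\gamma_1\ge1/2$, with an untrained first layer. Finite-width corrections to the tangent kernel limit are studied in \cite{HY,DG}, and Yaida \cite{Yaida} computes their sizes along a one-parameter family of scalings. That the mean-field limit can be trivial for $m\ge3$ was shown by Golikov \cite{Golikov} and by Hajjar, Chizat and Giraud \cite{HCG}. These works do not give an expansion such as \eqref{eq:informal} for independent exponents.

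Several ideas in the proofs are borrowed. We treat the output scale as a free parameter, as in \cite{COB,MMM}, and we keep the kernel positive by the continuity argument of lazy training \cite{Du,COB}. We label a neuron by its preactivations, as in \cite{Fang,CVB}, and we compare the network with its limit by evaluating the limit weights at the sampled labels, as in \cite{NP}. The main additional ingredient is a change of variables, \eqref{eq:forward}--\eqref{eq:backward}, that removes every unbounded factor $N_\ell^{1-\gamma_\ell}$ from the dynamics. It allows us to replace the successive tightness arguments of \cite{YS} by a single comparison with a flow that is smooth in all the $\eps_\ell$ and $q_\ell$.

Section \ref{S:main} contains the assumptions and the main results. Section \ref{S:inner} treats the variance and the training time, and Section \ref{S:concl} concludes. The proofs are in the appendices. Appendix \ref{A:bounds} gives a-priori bounds, Appendix \ref{A:reg} proves smoothness of the limit, and Appendix \ref{A:main} proves Theorems \ref{thm:joint}--\ref{thm:long}. Appendices \ref{A:opt} and \ref{A:inner} prove the remaining statements.

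\section{Assumptions and main results}\label{S:main}

\begin{assumption}\label{ass:main}
\begin{enumerate}
\item The function $\sigma$ is smooth, and it is bounded together with each of its derivatives.
\item The samples $(x_k,y_k)$ are drawn independently and uniformly from a fixed dataset $(x^{(i)},y^{(i)})_{i=1}^M$, independently of the initial weights.
\item The rows of $W^1_0$ and the entries of $W^2_0,\dots,W^{m+1}_0$ are independent and bounded by a constant $B$. Their law depends only on the layer. For $\ell\ge2$, the entries of $W^\ell_0$ have mean zero and variance $v_\ell>0$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. Let $\CX=\{x^{(1)},\dots,x^{(M)}\}$ and $\hat Y=(y^{(1)},\dots,y^{(M)})$. We fix a test input $x^{(0)}$ and set $\CX'=\{x^{(0)},\dots,x^{(M)}\}$. Inputs with different indices count as different elements. Constants $c,C$ may depend on $m$, $\sigma$, the data, $x^{(0)}$, the initial laws, and the order of the moment or derivative at hand. \emph{They never depend on the widths or on the exponents.} We write $\|\cdot\|_p$ for the norm of $L^p(\P)$, where $2\le p<\infty$.

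The network and its limits are instances of one construction. A \emph{system} consists of
\begin{itemize}
\item probability spaces $(S_\ell,\mu_\ell)$ and functions $\zeta^\ell(\cdot,x):S_\ell\to\R$, for $1\le\ell\le m$ and $x\in\CX'$;
\item kernels $w^\ell:S_\ell\times S_{\ell-1}\to[-2B,2B]$, for $2\le\ell\le m+1$;
\item numbers $\eps_1,\dots,\eps_m\in[0,1]$, with which we form $\eps=\eps_m$ and $\rho_\ell=\prod_{i=\ell}^{m-1}\eps_i$, $0\le\ell\le m$.
\end{itemize}
Here $S_{m+1}$ is a single point, and $S_0=\{1,\dots,d\}$ carries the counting measure. Kernels act on functions by integration, and $*$ denotes the adjoint. A \emph{state} $V=(V^1,\dots,V^{m+1})$ is a family of bounded kernels $V^\ell$ on $S_\ell\times S_{\ell-1}$. Given a state and an input $x$, we set $a^0=x$, $u^1=V^1a^0$, $b^{m+1}=1$ and, for $1\le\ell\le m$,
\begin{gather}
a^\ell=\sigma(\zeta^\ell+\rho_\ell u^\ell),\qquad \hat a^\ell=u^\ell\int_0^1\sigma'(\zeta^\ell+\theta\rho_\ell u^\ell)\,d\theta,\qquad u^{\ell+1}=V^{\ell+1}a^\ell+w^{\ell+1}\hat a^\ell,\label{eq:forward}\\
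b^\ell=\sigma'(\zeta^\ell+\rho_\ell u^\ell)\,(w^{\ell+1}+\rho_\ell V^{\ell+1})^*b^{\ell+1}.\label{eq:backward}
\end{gather}
Let $\ip{\cdot,\cdot}$ be the inner product of $\bigoplus_\ell L^2(\mu_\ell\otimes\mu_{\ell-1})$, and define
\[
\Phi_x(V)=\big(b^\ell(x)\otimes a^{\ell-1}(x)\big)_{\ell=1}^{m+1},\qquad K_{x,x'}(V)=\frac1M\ip{\Phi_x(V),\Phi_{x'}(V)} .
\]
We write $K_x$ for the row $(K_{x,x'})_{x'\in\CX}$ and $K$ for the positive semidefinite matrix $(K_{x,x'})_{x,x'\in\CX}$. For $r\in\R^M$ we write $\Phi(V)r=\frac1M\sum_{x\in\CX}r(x)\Phi_x(V)$. The \emph{flow} of the system is the solution of
\begin{equation}\label{eq:flow}
\partial_t\bar V_t=\eps\,\Phi(\bar V_t)\bar r_t,\qquad\partial_tH_t(x)=K_x(\bar V_t)\bar r_t,\qquad\bar r_t=\hat Y-H_t|_\CX,\qquad \bar V_0=0,\quad H_0=0.
\end{equation}
It exists for all times by Lemma \ref{lem:flow}. Finally, let $A=K(0)$, $A_x=K_x(0)$ and
\[
L_tf(x)=f(x)-A_x\int_0^te^{-t'A}f|_\CX\,dt',\qquad x\in\CX'.
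\]
On $\CX$ we have $L_tf=e^{-tA}f$. Note that $A$ does not depend on $\eps$. We use three systems.

\smallskip
\emph{The network.} Here $S_\ell=\{1,\dots,N_\ell\}$ with the uniform measure, $\zeta^\ell=z^\ell_0$ and $w^\ell=W^\ell_0$.

\smallskip
\emph{The outer limit.} We condition on $\mathcal I=(W^1_0,\dots,W^{m-1}_0)$ and change only the last hidden layer of the network. The space $S_m=[-B,B]^{1+N_{m-1}}$ carries the law of the initial outgoing and incoming weights of one unit. The kernels $w^{m+1}$ and $w^m$ are these weights, and $\zeta^m$ is the preactivation that they produce through \eqref{eq:net}. The flow depends on $N_m$ and $\gamma_m$ only through the parameter $\vartheta=\eps\in[0,1]$.

\smallskip
\emph{The joint limit.} Here $S_\ell=\R^{\CX'}$, $\zeta^\ell(s,x)=s_x$, and $\mu_1$ is the law of $(W^1_{0,1}\cdot x)_{x\in\CX'}$. Recursively,
\[
\Sigma^\ell_{x,x'}=\int\sigma(s_x)\sigma(s_{x'})\,d\mu_\ell,\qquad\mu_{\ell+1}=\mathcal N(0,q_\ell v_{\ell+1}\Sigma^\ell).
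\]
The space $S_m$ has one more real coordinate, independent of the others, with the law of $W^{m+1}_{0,1}$. The kernel $w^{m+1}$ is this coordinate, cut off smoothly outside $[-B,B]$, and $w^\ell=0$ for $2\le\ell\le m$. This system is deterministic. It depends on the widths and the exponents only through
\[
\vartheta=(\eps_1,\dots,\eps_m,q_1,\dots,q_{m-1})\in[0,1]^{2m-1},
\]
and its kernel is
\begin{equation}\label{eq:A}
MA_{x,x'}=\Sigma^m_{x,x'}+v_{m+1}\Sigma^{m-1}_{x,x'}\int\sigma'(s_x)\sigma'(s_{x'})\,d\mu_m .
\end{equation}

For either limit, and for $x\in\CX'$, the quantity to be estimated is
\[
\mathcal R_t(x)=h_t(x)-H_t(x;\vartheta)-N^{1/2-\gamma_m}L_tG(x).
\]

\begin{theorem}\label{thm:joint}
Consider the joint limit and let $T<\infty$. The function $\vartheta\mapsto H_t(x;\vartheta)$ is smooth on $[0,1]^{2m-1}$, and each of its derivatives is bounded uniformly in $t\le T$. For all widths and all $\gamma_1,\dots,\gamma_m\in[1/2,1]$,
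\[
\Big\|\sup_{t\le T}|\mathcal R_t(x)|\Big\|_p\le C_TN_*^{-1/2}.
\]
Consequently, with $Q_{\beta,t}(x)=\partial^\beta_\vartheta H_t(x;0)/\beta!$, we have for every $n\ge0$
\[
\Big\|\sup_{t\le T}\Big|h_t(x)-\sum_{|\beta|\le n}\vartheta^\beta Q_{\beta,t}(x)-N^{1/2-\gamma_m}L_tG(x)\Big|\Big\|_p\le C_{T,n}\big(|\vartheta|^{n+1}+N_*^{-1/2}\big).
\]
Moreover, $|\E f(G)-\E f(\mathcal G)|\le C\|f\|_{C^3}N_*^{-1/2}$ for $f\in C^3_b$, where $\mathcal G\sim\mathcal N(0,v_{m+1}\Sigma^m)$.
\end{theorem}

If all exponents lie in $(1/2,1)$, then $|\vartheta|^{n+1}=O(N_*^{-1/2})$ for large $n$, which gives \eqref{eq:informal}. If some exponents equal $1/2$ or $1$, one expands at the corresponding vertex of the cube. The next result does not require the inner layers to be wide.

\begin{theorem}\label{thm:outer}
Consider the outer limit and let $T<\infty$. The function $\eps\mapsto H_t(x;\eps)$ is smooth on $[0,1]$. Each of its derivatives is bounded uniformly in $t\le T$, in the widths and exponents, and in $\mathcal I$. Conditionally on $\mathcal I$, for all widths and all $\gamma_1,\dots,\gamma_m\in[1/2,1]$,
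\[
\Big\|\sup_{t\le T}|\mathcal R_t(x)|\Big\|_p\le C_TN_m^{-1/2}.
\]
If $(n+1)(1-\gamma_m)\ge1/2$, the same bound holds, with a constant $C_{T,n}$, when $H_t(x;\eps)$ is replaced by $\sum_{j\le n}N_m^{-j(1-\gamma_m)}Q_{j,t}(x)$, where $Q_{j,t}(x)=\partial_\eps^jH_t(x;0)/j!$.
\end{theorem}

\begin{remark}
Let $m=2$. By the chain rule, $H_t$ and the law of $(w^3+\bar V^3_t,\,w^2+\eps_1\bar V^2_t,\,W^1_0+\eps_1\bar V^1_t)$ under $\mu_2$ solve the equations for the output and the empirical measure in \cite[Appendix B.1]{YS}, with the martingale and remainder terms removed. The recursion in \cite[Appendix E]{YS} comes from equating powers of $\eps$ in these equations. Hence the $Q_{j,t}$ above are the coefficients in \eqref{eq:YS}. For $j=2$ that recursion contains a product of two first-order corrections of the measure. This product is not displayed in \cite[Theorem 2.5]{YS}, and our $Q_{2,t}$ includes it.
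\end{remark}

We turn to long times. Let $\bar N=N_*$ for the joint limit and $\bar N=N_m$ for the outer limit. In the latter case all probabilities are conditional on $\mathcal I$.

\begin{theorem}\label{thm:long}
There is $c_0>0$ such that the following holds for either limit. Let $\tau\ge1$ and $\eps\tau^2\le c_0$. Take $T=\tau$ or, provided that $A\succeq\tau^{-1}I$, take $T=\infty$. Then there is an event $E$ such that, for every $p$ and every multi-index $\beta$,
\[
\P(E^c)\le C(\tau^2\bar N^{-1/2})^p,\qquad\Big\|1_E\sup_{t\le T}|\mathcal R_t(x)|\Big\|_p\le C\tau^3\bar N^{-1/2},\qquad\sup_{t\le T}|\partial_\vartheta^\beta H_t(x;\vartheta)|\le C\tau^{2|\beta|+1},
\]
with $C$ independent of $\tau$. If $\sigma$ extends to a bounded holomorphic function on a strip around $\R$, then $c_0$ can be chosen so that the Taylor series of $H_t(x)$ in $\eps$ at $0$ converges to $H_t(x)$, uniformly in $t\le T$.
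\end{theorem}

The last statement applies to the sigmoid and to $\tanh$. The noise of SGD rules out a smaller remainder, even for coefficients that depend on the entire initialization.

\begin{proposition}\label{prop:opt}
Let $M\ge2$ and $\hat Y\ne0$. Fix $\gamma_m\in(1/2,1]$ and $\lambda_0>0$, and suppose that $A\succeq\lambda_0I$ in the joint limit. There are $t,c>0$ such that, for all large $N_*$ and every $\R^M$-valued function $\Psi$ of the initial weights,
\[
\E\big|h_t|_\CX-\Psi\big|^2\ge c/N_m .
\]
\end{proposition}

\section{Effect of the inner layers on variance and training time}\label{S:inner}

In this section $A$ and $\Sigma^\ell$ are the $M\times M$ matrices of the joint limit, and we also assume the following.

\begin{assumption}\label{ass:nd}
We have $\sigma'(0)\ne0$, and the random variables $1,\sigma(W^1_{0,1}\cdot x^{(1)}),\dots,\sigma(W^1_{0,1}\cdot x^{(M)})$ are linearly independent.
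\end{assumption}

This holds for the sigmoid and for $\tanh$ if the inputs are nonzero and pairwise non-parallel and the support of $W^1_{0,1}$ has an interior point. Indeed, a linear relation would hold on an open set of weights. Differentiate it along $x^{(i)}$ and, for each $j\ne i$, along a direction orthogonal to $x^{(j)}$ but not to $x^{(i)}$. Only the $i$-th term survives, so its coefficient is zero.

Let $\Pi_\ell=q_1\cdots q_\ell$ and $\Pi_0=1$, and let $J$ be the $M\times M$ matrix of ones. For matrices, $X\asymp X'$ means $cX'\preceq X\preceq CX'$.

\begin{proposition}\label{prop:gap}
Uniformly in $\vartheta\in[0,1]^{2m-1}$,
\[
\Sigma^\ell\asymp\sigma(0)^2J+\Pi_{\ell-1}I,\qquad A\asymp\sigma(0)^2J+\Pi_{m-2}I .
\]
\end{proposition}

For $m=2$ the spectral gap is therefore bounded below on the whole cube. So for two hidden layers and $\gamma_1,\gamma_2\in(1/2,1)$, Theorem \ref{thm:long} gives \eqref{eq:informal} uniformly over $t\in[0,\infty)$, as $N_1,N_2\to\infty$ in any way, outside an event whose probability decays faster than every power of $N_*$.

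\begin{theorem}\label{thm:var}
Let $T<\infty$ and
\[
\mathcal V=\sigma(0)^2N_m^{1-2\gamma_m}+\prod_{\ell=1}^mN_\ell^{1-2\gamma_\ell}.
\]
For all widths, all exponents in $[1/2,1]$ and all $t\le T$,
\[
c_T\mathcal V-\frac{C_T}{N_*}\le\sum_{x\in\CX}\Var h_t(x)\le C_T\mathcal V+\frac{C_T}{N_*}.
\]
\end{theorem}

\begin{theorem}\label{thm:time}
Fix the exponents, with $\gamma_m\in(1/2,1)$, and let $N_*\to\infty$.
\begin{enumerate}
\item If $\gamma_\ell>1/2$ for some $\ell\le m-2$, then $\sup_{t\le T}|h_t(x)-h_t(x')|\to0$ in $L^p$, for all $T<\infty$ and $x,x'\in\CX$.
\item Suppose that the labels are not all equal and that $\eps+N_*^{-1/2}=o(\Pi_{m-2}^3)$. Fix a sufficiently small $\delta>0$, and let $k_\delta$ be the first step at which $|\hat Y-g_k|_\CX|\le\delta$. With probability tending to one,
\[
c\,N_m\prod_{\ell=1}^{m-2}N_\ell^{2\gamma_\ell-1}\le k_\delta\le C_\delta\,N_m\prod_{\ell=1}^{m-2}N_\ell^{2\gamma_\ell-1}.
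\]
\end{enumerate}
\end{theorem}

For equal widths, the width condition in the second part reads $3\sum_{\ell\le m-2}(2\gamma_\ell-1)<1-\gamma_m$.

\section{Conclusions}\label{S:concl}

With the learning rates of \cite{YS}, all normalizations of a deep network are described by one smooth function and one linear propagator, up to an error of the order of the sampling noise. This proves the expansion of \cite{YS} to every order and extends it to all depths, all widths and long times. It also qualifies the recommendation to take every exponent close to one. When $\sigma(0)\ne0$, raising $\gamma_1,\dots,\gamma_{m-2}$ leaves the order of the leading variance term unchanged and shrinks the spectral gap.

Some questions remain open. The infinite-horizon result requires $\eps$ to be small, so it excludes $\gamma_m=1$. We have not optimized the powers of $\tau$ or the width condition in Theorem \ref{thm:time}. Finally, our results concern the rates \eqref{eq:sgd}. They do not cover parametrizations in which the lower layers are trained faster, such as that of \cite{YH}.

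\appendix

\section{A-priori bounds}\label{A:bounds}

For functions and states of a system, $\|\cdot\|$ is the supremum norm and $|\cdot|_2$ is the $L^2$ norm for the measures $\mu_\ell$. We put $F_x(V)=u^{m+1}(x)$.

\begin{lemma}\label{lem:basic}
In every system the following hold, with constants that do not depend on the system.
\begin{enumerate}
\item $\|\Phi^\ell_x(V)\|\le C\prod_{i>\ell}(1+\|V^i\|)$ and $|F_x(V)|\le C(1+\|V^{m+1}\|)$.
\item On $\{\|V\|\le R\}$, the maps $\Phi_x$ and $K_x$ are $C_R$-Lipschitz, both for $\|\cdot\|$ and for $|\cdot|_2$.
\item On the same set, $|F_x(V')-F_x(V)-\ip{\Phi_x(V),V'-V}|\le C_R\|V'-V\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:backward} and from $\hat a^m=a^m-\sigma(\zeta^m)$, which holds because $\rho_m=1$.

As functions of $u^\ell$, the quantities $a^\ell$, $\hat a^\ell$ and $\sigma'(\zeta^\ell+\rho_\ell u^\ell)$ are Lipschitz uniformly in $\zeta^\ell$ and $\rho_\ell$. In particular, $\partial\hat a^\ell/\partial u^\ell=\sigma'(\zeta^\ell+\rho_\ell u^\ell)$. A kernel $U$ satisfies $\|Uf\|\le C\|U\|\|f\|$ and $|Uf|_2\le|U|_2|f|_2$. On $\{\|V\|\le R\}$ all factors in \eqref{eq:forward} and \eqref{eq:backward} are bounded, so the second claim follows by induction along the two recursions.

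Differentiating \eqref{eq:forward} gives
\[
du^{\ell+1}=(dV^{\ell+1})a^\ell+(w^{\ell+1}+\rho_\ell V^{\ell+1})\big[\sigma'(\zeta^\ell+\rho_\ell u^\ell)du^\ell\big].
\]
Hence $\ip{b^{\ell+1},du^{\ell+1}}=\ip{b^{\ell+1}\otimes a^\ell,dV^{\ell+1}}+\ip{b^\ell,du^\ell}$. Summing over $\ell$ shows that $dF_x=\ip{\Phi_x,dV}$, and the third claim follows from the second.
\end{proof}

Quantities computed in the network system carry the superscript $N$.

\begin{lemma}\label{lem:net}
Let $V^\ell_k=(W^\ell_k-W^\ell_0)/\rho_{\ell-1}$ and $r_k=\hat Y-g_k|_\CX$. Then
\begin{equation}\label{eq:V}
g_k(x)=h_0(x)+\eps^{-1}F^N_x(V_k),\qquad V_{k+1}=V_k+\frac\eps N\,r_k(x_k)\Phi^N_{x_k}(V_k).
\end{equation}
\end{lemma}

\begin{proof}
We claim that $z^\ell=\zeta^\ell+\rho_\ell u^\ell$ for $\ell\le m$. This is true for $\ell=1$, since $\rho_0=\rho_1$. If it is true for $\ell$, then $N_\ell^{-\gamma_\ell}=(\eps_\ell N_\ell)^{-1}$ gives
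\[
z^{\ell+1}-z^{\ell+1}_0=\eps_\ell^{-1}\big[\rho_\ell V^{\ell+1}a^\ell+w^{\ell+1}(a^\ell-\sigma(\zeta^\ell))\big]=\eps_\ell^{-1}\rho_\ell\,u^{\ell+1}.
\]
For $\ell<m$ this is the claim for $\ell+1$, and for $\ell=m$ it is the formula for $g_k$. By Lemma \ref{lem:basic}(3), $\partial g(x)/\partial W^\ell_{ij}=(\Phi^N_x)^\ell_{ij}/(\eps\rho_{\ell-1}N_{\ell-1}N_\ell)$. Since $\alpha_\ell=N_{\ell-1}N_\ell\eps^2\rho_{\ell-1}^2/N$, the update of $V_k$ follows.
\end{proof}

We prove the three theorems together, in one of two settings.
\begin{itemize}
\item[(a)] $T=\tau\in[1,\infty)$ is fixed, $\lambda=0$, and $\eps\in[0,1]$ is arbitrary. Constants may depend on $T$.
\item[(b)] $\tau\ge1$ and $\eps\tau^2\le c_0$. Either $T=\tau$ and $\lambda=0$, or $T=\infty$, $\lambda=1/\tau$ and $A\succeq\lambda I$. Constants do not depend on $\tau$. Those in pathwise inequalities do not depend on $c_0$ either, and $c_0$ is decreased finitely many times.
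\end{itemize}
Let $\omega(t)=e^{-\lambda t/4}$. In both settings, $\int_0^T\omega\le4\tau$ and $\eps\tau^2\le C$.

\begin{lemma}\label{lem:flow}
Equation \eqref{eq:flow} has a unique global solution. In both settings, for $t\le T$,
\[
K(\bar V_t)\succeq\tfrac34\lambda I,\qquad|\bar r_t|\le|\hat Y|\,\omega(t)^3,\qquad\|\bar V_t\|\le C\eps\tau .
\]
\end{lemma}

\begin{proof}
Local existence and uniqueness follow from Lemma \ref{lem:basic}(2). Since $\partial_t\bar r=-K\bar r$ and $K\succeq0$, the norm $|\bar r_t|$ does not increase. Lemma \ref{lem:basic}(1), applied for $\ell=m+1,m,\dots,1$ in turn, gives $\|\bar V^\ell_t\|\le C_t\eps$. This proves global existence and settles setting (a).

In setting (b), choose $c_1\le1$ such that $\|V\|\le c_1/\tau$ implies $|K(V)-A|\le1/(4\tau)$. As long as $\|\bar V_t\|\le c_1/\tau$, the first two bounds hold, and therefore $\|\bar V_t\|\le C\eps\tau\le Cc_0/\tau$. For small $c_0$ the level $c_1/\tau$ is never reached.
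\end{proof}

\section{Smoothness of the limit flows}\label{A:reg}

In the joint limit, $\partial_s^\nu$ denotes a derivative in the variables of the spaces $S_1,\dots,S_m$. In the outer limit we only allow $\nu=0$.

\begin{lemma}\label{lem:reg}
The flow is smooth in these variables and in $\vartheta$. In both settings, for $t\le T$ and $n=|\beta|$,
\[
\|\partial_s^\nu\partial_\vartheta^\beta\bar V_t\|\le C\tau^{2n-1},\qquad|\partial_\vartheta^\beta\bar r_t|\le C\tau^{2n}\omega(t)^2,\qquad|\partial_\vartheta^\beta H_t(x)|\le C\tau^{2n+1}.
\]
\end{lemma}

\begin{proof}
\emph{The function space.} Let $\mathcal N_\Gamma f$ be the integral of $f$ against $\mathcal N(0,\Gamma)$. The Gaussian interpolation formula states that, for $f\in C^2_b$ and possibly singular covariances $\Gamma_0,\Gamma_1$,
\begin{equation}\label{eq:heat}
\mathcal N_{\Gamma_1}f-\mathcal N_{\Gamma_0}f=\frac12\int_0^1\mathcal N_{(1-\theta)\Gamma_0+\theta\Gamma_1}\big[\tr((\Gamma_1-\Gamma_0)\nabla^2f)\big]d\theta .
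\end{equation}
Thus, if $\Gamma$ and $f$ depend on $\vartheta$, then $\partial_{\vartheta_i}\mathcal N_\Gamma f=\mathcal N_\Gamma[\partial_{\vartheta_i}f+\frac12\tr(\partial_{\vartheta_i}\Gamma\,\nabla^2f)]$. By induction, each $\Sigma^\ell$ is smooth on the closed cube.

Let $\mathcal C^k$ be the Banach algebra of functions whose derivatives $\partial^\nu_s\partial^\beta_\vartheta$ with $|\nu|+2|\beta|\le k$ are bounded and continuous. The last formula shows that integration against $\mu_\ell$ is a bounded operator on $\mathcal C^k$. In the outer limit this is immediate, because the measures do not depend on $\vartheta$. The right-hand side of \eqref{eq:flow} is built from these integrals, sums, products and the maps $u\mapsto\sigma^{(i)}(\zeta^\ell+\theta\rho_\ell u)$. It is therefore Lipschitz on bounded subsets of $\mathcal C^k$, and the flow belongs to $\mathcal C^k$ until its norm blows up. We prove the stated bounds for $|\nu|+2|\beta|\le k$ up to that time. In setting (a) they are uniform in $\vartheta$, so they exclude blow-up.

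\emph{The induction.} We argue by induction on $n$ and, for fixed $n$, on $|\nu|$. Lemma \ref{lem:flow} covers $n=|\nu|=0$. Let $Y_t$ be the supremum of $\|\partial_s^{\nu'}\partial_\vartheta^\beta\bar V_{t'}\|$ over $t'\le t$ and $|\nu'|=|\nu|$.

By the product rule, the chain rule and the formula above, $\partial^\nu_s\partial^\beta_\vartheta[\Phi_x(\bar V_t)]$ is a finite sum of iterated integrals of products. Each product consists of bounded functions and of factors $\partial_s^{\nu_i}\partial_\vartheta^{\beta_i}\bar V_t$, where
\[
(\nu_i,\beta_i)\ne0,\qquad\sum_i\beta_i\le\beta,\qquad\sum_i(|\nu_i|+2|\beta_i|)\le|\nu|+2n .
\]
Either there is exactly one such factor and it is controlled by $Y_t$, or all of them are covered by the induction hypothesis. In the second case their product is at most $C\tau^{(2n-1)_+}$. The same reasoning applies to $K_x$. Hence
\begin{equation}\label{eq:tame}
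\|\partial^\nu_s\partial^\beta_\vartheta[\Phi_x(\bar V_t)]\|+|\partial^\beta_\vartheta[K_x(\bar V_t)]|\le C\big(Y_t+\tau^{(2n-1)_+}\big).
\end{equation}
The corresponding derivatives of order $n'<n$ in $\vartheta$ are at most $C\tau^{(2n'-1)_+}$.

Suppose that $\nu=0$ and $n\ge1$. Differentiating $\partial_t\bar r=-K\bar r$ gives
\[
\big|\partial_t\partial_\vartheta^\beta\bar r_t+K(\bar V_t)\partial_\vartheta^\beta\bar r_t\big|\le C(Y_t+\tau^{2n-1})\omega(t)^2,\qquad\partial^\beta_\vartheta\bar r_0=0 .
\]
Since $K(\bar V_t)\succeq\frac34\lambda I$ and $\int_0^t\omega(t-t')^3\omega(t')^2dt'\le4\tau\omega(t)^2$, we obtain
\begin{equation}\label{eq:dr}
|\partial_\vartheta^\beta\bar r_t|\le C(\tau Y_t+\tau^{2n})\omega(t)^2 .
\end{equation}
For $\nu\ne0$, the inequality \eqref{eq:dr} follows from the induction hypothesis.

Now differentiate $\partial_t\bar V=\eps\Phi(\bar V)\bar r$. The terms in which a derivative falls on the prefactor $\eps$ are at most $C\tau^{2n-2}\omega^2$. By \eqref{eq:tame} and \eqref{eq:dr}, the other terms are at most $C\eps(\tau Y_t+\tau^{2n})\omega^2$. As $\eps\tau^2\le C$,
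\[
Y_t\le C\int_0^t\big(\tau^{-1}Y_{t'}+\tau^{2n-2}\big)\omega(t')^2dt' .
\]
Gr\"onwall's inequality gives $Y_t\le C\tau^{2n-1}$, and \eqref{eq:dr} then gives the bound for $\bar r$. This closes the induction. The bound for $H$ follows by integrating $|\partial^\beta_\vartheta(K_x\bar r)|\le C\tau^{2n}\omega^2$.
\end{proof}

\begin{lemma}\label{lem:hol}
In setting (b), the last statement of Theorem \ref{thm:long} holds.
\end{lemma}

\begin{proof}
We have $\|u^\ell\|\le C\|V\|$ as long as the arguments of $\sigma$ stay in half of the strip. So $\Phi_x$ and $K_x$ extend holomorphically to complex states in a ball of fixed radius, with the inner product extended bilinearly. They are uniformly bounded and Lipschitz there.

Let $\eps$ be complex with $|\eps|<2c_0/\tau^2$. While $|K(\bar V_t)-A|\le1/(4\tau)$, we have $\partial_t|\bar r|^2\le(\frac1{2\tau}-2\lambda)|\bar r|^2$, and so $|\bar r_t|\le C\omega(t)^3$ for $t\le T$. The continuity argument of Lemma \ref{lem:flow} now shows that the solution exists up to time $T$, with $\|\bar V_t\|\le Cc_0/\tau$ and $|H_t(x)|\le C\tau$. It is holomorphic in $\eps$ because the equation is. By Cauchy's estimate, the $j$-th Taylor coefficient of $H_t(x)$ is at most $C\tau(\tau^2/2c_0)^j$.
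\end{proof}

\section{Proof of Theorems \ref{thm:joint}, \ref{thm:outer} and \ref{thm:long}}\label{A:main}

\subsection{The sampling error}

We give the unit $i$ of layer $\ell$ a label $s^\ell_i$ in the space $S_\ell$ of the limit system. In the outer limit, the label is $i$ itself if $\ell<m$, and it is the vector of initial weights of the unit if $\ell=m$. In the joint limit, it is $(z^\ell_{0,i}(x))_{x\in\CX'}$, together with $W^{m+1}_{0,i}$ if $\ell=m$. The points of $S_0$ and $S_{m+1}$ are their own labels. Let $\iota$ denote evaluation at the labels, so that $(\iota V)^\ell_{ij}=V^\ell(s^\ell_i,s^{\ell-1}_j)$ is a state of the network. Define
\[
\eta_t=\sum_{x\in\CX'}\Big(|\Phi^N_x(\iota\bar V_t)-\iota\Phi_x(\bar V_t)|_2+|K^N_x(\iota\bar V_t)-K_x(\bar V_t)|\Big).
\]

\begin{lemma}\label{lem:eta}
In both settings and for both limits, $\sup_{t\le T}\|\eta_t\|_p\le C\bar N^{-1/2}$.
\end{lemma}

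\begin{proof}
Call a random variable \emph{small} if its $L^p$ norm is at most $C_p\bar N^{-1/2}$ for every $p$. By Minkowski's inequality, if the entries of a vector are uniformly small, then so is its norm $|\cdot|_2$. Let $\mu^N_\ell$ be the empirical measure of the labels in layer $\ell$. We shall use that
\begin{equation}\label{eq:Ksum}
MK_{x,x'}=\sum_{\ell=1}^{m+1}\mu_\ell[b^\ell(x)b^\ell(x')]\;\mu_{\ell-1}[a^{\ell-1}(x)a^{\ell-1}(x')] .
\end{equation}

\emph{The outer limit.} The functions $a^\ell$, $\ell\le m$, and $b^m$ of the network at $\iota\bar V_t$ are exactly the evaluations of those of the limit. Given $\mathcal I$, the labels $s^m_i$ are i.i.d.\ with law $\mu_m$, and $\bar V_t$ is deterministic. Each entry of $b^{m-1,N}-b^{m-1}$ has the form $(\mu_m^N-\mu_m)f$ with $f$ bounded, so it is small by Hoeffding's inequality. The differences in the lower layers are images of this one under bounded operators. The two integrals against $\mu_m$ in \eqref{eq:Ksum} are also handled by Hoeffding's inequality.

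\emph{The joint limit, step 1.} We claim that, for deterministic $f\in C^3_b(S_\ell)$,
\begin{equation}\label{eq:lln}
\|(\mu^N_\ell-\mu_\ell)f\|_p\le C\|f\|_{C^3}N_*^{-1/2}.
\end{equation}
For $\ell=1$ this is Hoeffding's inequality. Suppose that it holds for $\ell$, and condition on $W^1_0,\dots,W^\ell_0$. The labels $s_i^{\ell+1}$ are then i.i.d., so $\mu^N_{\ell+1}f$ differs from its conditional mean by a small variable.

The preactivation vector of a unit in layer $\ell+1$ is a sum of $N_\ell$ independent centered vectors of norm at most $CN_\ell^{-1/2}$. Its covariance is $q_\ell v_{\ell+1}\Sigma^{\ell,N}$, where $\Sigma^{\ell,N}_{x,x'}=\mu^N_\ell[\sigma(s_x)\sigma(s_{x'})]$. Following Lindeberg, replace the summands one at a time by Gaussian vectors with the same covariances. By Taylor's formula, this changes the conditional mean by at most $C\|f\|_{C^3}N_\ell\cdot N_\ell^{-3/2}$. By \eqref{eq:heat}, replacing $\Sigma^{\ell,N}$ by $\Sigma^\ell$ changes it by at most $C\|f\|_{C^2}|\Sigma^{\ell,N}-\Sigma^\ell|$, and this difference is small by the induction hypothesis. This proves \eqref{eq:lln}. The same two replacements, applied to the sum that defines $G$, prove the last statement of Theorem \ref{thm:joint}.

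\emph{Step 2.} Labels in adjacent layers are dependent, so we need a locally uniform version of \eqref{eq:lln}. Let $f$ be a deterministic function on $S_{\ell'}\times S_\ell$ that is bounded with all its derivatives. Put $\Delta(s)=(\mu^N_\ell-\mu_\ell)f(s,\cdot)$ and $n=\dim S_{\ell'}$. The Sobolev inequality on the cube $s+[0,1]^n$ gives
\[
|\Delta(s)|\le C(1+|s|)^{n+1}\sum_{|\nu|\le n}\int\frac{|\partial^\nu\Delta(s')|}{(1+|s'|)^{n+1}}\,ds' .
\]
The sum is small by \eqref{eq:lln} and Minkowski's inequality. The labels have bounded moments of all orders, by Hoeffding's inequality and because the exponents are at least $1/2$. By the Cauchy--Schwarz inequality, $\Delta(s_i^{\ell'})$ is small, uniformly in $i$.

\emph{Step 3.} An $n\times n'$ matrix with independent centered entries bounded by $B$ has spectral norm at most $CB(\sqrt n+\sqrt{n'}+\theta)$ with probability at least $1-2e^{-\theta^2}$ \cite[Theorem 4.4.5]{Ver}. For $1\le\ell<m$, the norm of $W^{\ell+1}_0$ as a kernel acting between the normalized $L^2$ spaces is its spectral norm divided by $\sqrt{N_\ell N_{\ell+1}}$. It is therefore small.

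\emph{Step 4.} We have $\zeta^{\ell,N}=\iota\zeta^\ell$ and $u^{1,N}=\iota u^1$. For $\ell<m$,
\[
u^{\ell+1,N}-\iota u^{\ell+1}=W_0^{\ell+1}\hat a^{\ell,N}+(\iota\bar V_t^{\ell+1})(a^{\ell,N}-\iota a^\ell)+\iota\Delta,
\]
where $\Delta(s)=(\mu^N_\ell-\mu_\ell)[\bar V_t^{\ell+1}(s,\cdot)a^\ell]$. In the norm $|\cdot|_2$, the first term is small by step 3 and the second by induction. The third is small by step 2, because Lemma \ref{lem:reg} with $\beta=0$ bounds the derivatives of $\bar V_t$, and hence those of $a^\ell$ and $b^\ell$, uniformly in $t\le T$.

Since $\iota w^{m+1}=W_0^{m+1}$, it follows that $|b^{m,N}-\iota b^m|_2$ is small. For $\ell<m$, the difference of the adjoint terms in \eqref{eq:backward} is
\[
(W_0^{\ell+1})^*b^{\ell+1,N}+\rho_\ell(\iota\bar V_t^{\ell+1})^*(b^{\ell+1,N}-\iota b^{\ell+1})+\rho_\ell\,\iota\Delta',
\]
where $\Delta'(s)=(\mu^N_{\ell+1}-\mu_{\ell+1})[\bar V_t^{\ell+1}(\cdot,s)b^{\ell+1}]$. So every $|b^{\ell,N}-\iota b^\ell|_2$ is small, by downward induction. This controls $\Phi$. The bound for $K$ follows from \eqref{eq:Ksum} and \eqref{eq:lln}.
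\end{proof}

\subsection{Bounds along the SGD trajectory}

Let $t_k=k/N$, $\omega_k=\omega(t_k)$ and $k_T=\lfloor NT\rfloor\in\mathbb N\cup\{\infty\}$, so that $N^{-1}\sum_{k\le k_T}\omega_k\le C\tau$. We regard $h_0$ and $G$ as vectors indexed by $\CX'$ and put $\kappa=1+|h_0|$. By Hoeffding's inequality, $G$ and $\kappa$ have bounded moments of all orders, also conditionally on $\mathcal I$. We shall use repeatedly that
\begin{equation}\label{eq:key}
\eps h_0=N^{-1/2}G,\qquad|\eps h_0|\le C,\qquad N^{-1/2}\le\eps .
\end{equation}

Let $\mathcal F_k$ be generated by the initial weights and the first $k$ samples. As long as $\|V_k\|+\eps|r_k|\le C$, equation \eqref{eq:V} and Lemma \ref{lem:basic}(3) give
\begin{equation}\label{eq:step}
g_{k+1}(x)-g_k(x)=\frac MNK^N_{x,x_k}(V_k)\,r_k(x_k)+O(|r_k|N^{-2}).
\end{equation}
Separating the conditional means of the main terms, we get
\begin{equation}\label{eq:mart}
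\begin{aligned}
g_{k+1}(x)-g_k(x)&=\tfrac1NK^N_x(V_k)r_k+\xi_k(x)+O(|r_k|N^{-2}),\\
V_{k+1}-V_k&=\tfrac\eps N\Phi^N(V_k)r_k+\eps\chi_k ,
\end{aligned}
\end{equation}
where $\xi_k$ and $\chi_k$ are martingale differences with $|\xi_k|+|\chi_k|_2\le C|r_k|/N$.

\begin{lemma}\label{lem:sgd}
There is a stopping time $k_*\le k_T$ such that, on $\{k_*>0\}$,
\[
\|V_k\|\le C,\qquad|r_k|\le C\kappa\omega_k^2\qquad(k\le k_*).
\]
In setting (a), $k_*=k_T$ and $\eps\kappa\tau^2\le C$. In setting (b), $\eps\kappa\tau^2\le2c_0$ on $\{k_*>0\}$, and the event $E=\{k_*=k_T\}$ satisfies $\P(E^c)\le C(\tau^2\bar N^{-1/2})^p$.
\end{lemma}

\begin{proof}
\emph{Setting (a).} By \eqref{eq:V}, \eqref{eq:key} and Lemma \ref{lem:basic}(1), $\eps|r_k|\le C(1+\|V^{m+1}_k\|)$. The last component of $\Phi^N$ is bounded, so the discrete Gr\"onwall inequality bounds $\|V_k^{m+1}\|$ and $\eps|r_k|$ for $k\le k_T$. Lemma \ref{lem:basic}(1) then bounds $\|V_k^\ell\|$ for $\ell=m,\dots,1$ in turn. Finally, \eqref{eq:step} gives $|r_{k+1}|\le(1+C/N)|r_k|$.

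\emph{Setting (b).} Let $E_0=\{\eps\tau^2|h_0|\le c_0,\ \tau\eta_0\le c_0\}$. By \eqref{eq:key}, Lemma \ref{lem:eta} and Markov's inequality, $\P(E_0^c)\le C(\tau^2\bar N^{-1/2})^p$. Off $E_0$ put $k_*=0$. On $E_0$ put
\[
k_*=k_T\wedge\inf\{k:|r_k|>2|r_0|\omega_k^2\}.
\]
On $E_0$, induction on $k\le k_*$ in \eqref{eq:V} gives $\|V_k\|\le C\eps\kappa\tau\le Cc_0/\tau\le1$. Together with \eqref{eq:step} for the last step, this proves the pathwise bounds. It also gives $|K^N(V_k)-A|\le Cc_0/\tau$, and hence $K^N(V_k)\succeq\frac34\lambda I$.

For $k<k_*$, it follows from \eqref{eq:mart} that
\[
|r_{k+1}|^2\le|r_k|^2\Big(1-\frac{3\lambda}{2N}+\mathfrak m_k+\frac C{N^2}\Big),\qquad\mathfrak m_k=-\frac{2\,r_k\cdot\xi_k|_\CX}{|r_k|^2},
\]
where $\mathfrak m_k=0$ if $r_k=0$. The martingale $\mathcal M_k=\sum_{j<k\wedge k_*}\mathfrak m_j$ has increments bounded by $C_1/N$. Thus $\exp(\theta\mathcal M_k-\theta^2C_1^2k/2N^2)$ is a supermartingale. Take $\theta=N/(2C_1^2\tau)$. By the maximal inequality, outside an event of probability $e^{-\theta/2}\le C(\tau/N)^p$, we have $\mathcal M_k\le\frac12+\frac{t_k}{4\tau}$ for all $k$. Also $C/N\le1/(4\tau)$ for small $c_0$, by \eqref{eq:key}. Hence, on $E_0$ and outside that event, for $k\le k_*$,
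\[
|r_k|^2\le|r_0|^2\exp\Big(\frac12-\frac{3\lambda t_k}2+\frac{t_k}{2\tau}\Big)\le e\,|r_0|^2\omega_k^4 .
\]
As $e<4$, this forces $k_*=k_T$.
\end{proof}

\subsection{Comparison with the flow}

We collect the random errors in
\[
Z=\frac1N+\frac1{N\tau}\sum_{k<k_T}\omega_k\eta_{t_k}+\frac1{\kappa\tau}\sup_{k\le k_*}\bigg(\Big|\sum_{j<k}\xi_j\Big|+\Big|\sum_{j<k}\frac{\xi_j}{\omega_{j+1}}\Big|+\Big|\sum_{j<k}\chi_j\Big|_2\bigg).
\]
If a martingale in a Hilbert space starts at zero and has increments bounded by constants $c_j$, then the supremum of its norm exceeds $\theta$ with probability at most $2\exp(-\theta^2/2\sum c_j^2)$ \cite[Theorem 3.5]{Pin}. Given $\mathcal F_0$, this applies to the three stopped sums with $c_j=C\kappa\omega_j/N$, and $\sum_{j<k_T}c_j^2\le C\kappa^2\tau/N$. Together with Lemma \ref{lem:eta}, it shows that $Z'=Z+N^{-1/2}|G|$ satisfies
\begin{equation}\label{eq:Z}
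\|Z'\|_p\le C\bar N^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:comp}
In both settings, $\sup_{t\le T}|\mathcal R_t(x)|\le C\kappa\tau^3Z'$ on $\{k_*=k_T\}$.
\end{lemma}

\begin{proof}
For $k\le k_T$, let
\[
e_k=V_k-\iota\bar V_{t_k},\qquad f_k=g_k-H_{t_k},\qquad\delta_k=f_k|_\CX=\bar r_{t_k}-r_k,\qquad D_k=\max_{j\le k}\frac{|\delta_j|}{\omega_j}.
\]
By Lemmas \ref{lem:basic} and \ref{lem:flow}, one Euler step of length $1/N$ for \eqref{eq:flow} has error $O(\omega_k^2N^{-2})$ in $H$ and $O(\eps\omega_k^2N^{-2})$ in $\bar V$.

\emph{The weights.} Subtract the Euler step from \eqref{eq:mart} and write
\[
\Phi^N(V_k)r_k-\iota\Phi(\bar V_{t_k})\bar r_{t_k}=\big(\Phi^N(V_k)-\iota\Phi(\bar V_{t_k})\big)r_k-\iota\Phi(\bar V_{t_k})\delta_k .
\]
Lemmas \ref{lem:basic}(2) and \ref{lem:sgd} give
\[
|e_{k+1}-e_k-\eps\chi_k|_2\le\frac{C\eps}N\Big(\kappa\omega_k^2\big(|e_k|_2+\eta_{t_k}+N^{-1}\big)+|\delta_k|\Big).
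\]
We sum from $e_0=0$ and apply Gr\"onwall's inequality. Since $\eps\kappa\tau\le C$, the result is
\begin{equation}\label{eq:e}
|e_k|_2\le C\eps\tau(\kappa Z+D_k)\le C(Z+\eps\tau D_k).
\end{equation}

\emph{The outputs.} In the same way, using $|K_x(\bar V_t)-A_x|\le C\eps\tau$, we find
\begin{equation}\label{eq:f}
f_{k+1}(x)=f_k(x)-\tfrac1NA_x\delta_k+\xi_k(x)+\tfrac1NR_k(x),
\end{equation}
where $|R_k|\le C\kappa\omega_k^2(|e_k|_2+\eta_{t_k}+N^{-1})+C\eps\tau|\delta_k|$. By \eqref{eq:e},
\begin{equation}\label{eq:R}
|R_k|\le C\kappa\omega_k^2(\eta_{t_k}+Z)+C\eps\tau\kappa\,\omega_kD_k .
\end{equation}

\emph{Training inputs.} Let $P=e^{-A/N}$, and restrict $\xi_k$ to $\CX$. Since $|\delta_k|\le C\kappa\omega_k^2$, equation \eqref{eq:f} gives $\delta_{k+1}=P\delta_k+\xi_k+R'_k/N$, where $R'_k$ also satisfies \eqref{eq:R}. Thus
\[
\delta_k-P^k\delta_0=\sum_{j<k}P^{k-1-j}(\xi_j+R_j'/N),\qquad|P^i|\le\omega_i^4 .
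\]
The matrix $P/\omega_1$ is symmetric with eigenvalues in $(0,1]$. Summation by parts in each eigendirection gives
\[
\frac1{\omega_k}\Big|\sum_{j<k}P^{k-1-j}\xi_j\Big|=\Big|\sum_{j<k}(P/\omega_1)^{k-1-j}\frac{\xi_j}{\omega_{j+1}}\Big|\le2\sqrt M\,\kappa\tau Z .
\]
Since $\omega_{k-1-j}^4/\omega_k\le C\omega_{k-j}/\omega_j$, we conclude that
\begin{equation}\label{eq:d}
\frac{|\delta_k-P^k\delta_0|}{\omega_k}\le C\kappa\tau Z+\frac{C\eps\tau\kappa}N\sum_{j<k}\omega_{k-j}D_j .
\end{equation}
Note that $|P^k\delta_0|\le\omega_k|h_0|$. In setting (a) we apply Gr\"onwall's inequality. In setting (b) the last term is at most $C\eps\tau^2\kappa D_k\le D_k/2$. In either case $D_k\le C(|h_0|+\kappa\tau Z)$.

The initial output may be much larger than $N^{-1/2}$. However, $D_k$ enters \eqref{eq:R} and \eqref{eq:d} only after multiplication by $\eps$, and \eqref{eq:key} gives $\eps\tau D_k\le C\tau Z'$. Therefore
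\[
|\delta_k-P^k\delta_0|\le C\kappa\tau^2Z'\omega_k,\qquad\frac1N\sum_{k<k_T}|R_k|\le C\kappa\tau^2Z' .
\]

\emph{All inputs.} Summing \eqref{eq:f} and using these two bounds,
\[
\Big|f_k(x)-h_0(x)+\frac1NA_x\sum_{j<k}P^j\delta_0\Big|\le C\kappa\tau^3Z' .
\]
In each eigendirection, $t\mapsto e^{-tA}$ is monotone with values in $[0,1]$. So $N^{-1}\sum_{j<k}P^j$ differs from $\int_0^{t_k}e^{-tA}dt$ by at most $1/N$. On $[t_k,t_{k+1})$ the functions $H_t(x)$ and $L_th_0(x)$ vary by at most $C\kappa/N$. Since $L_th_0=N^{1/2-\gamma_m}L_tG$, the lemma follows.
\end{proof}

Lemma \ref{lem:comp}, the bound \eqref{eq:Z} and the Cauchy--Schwarz inequality give the estimates for $\mathcal R_t$. Setting (a) gives those of Theorems \ref{thm:joint} and \ref{thm:outer}, and setting (b) gives that of Theorem \ref{thm:long}, with the event $E$ of Lemma \ref{lem:sgd}. The statements on derivatives and on convergence of the series are Lemmas \ref{lem:reg} and \ref{lem:hol}. The expansions follow from Taylor's theorem. This completes the proof of the three theorems. \qed

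\section{Proof of Proposition \ref{prop:opt}}\label{A:opt}

We may assume that $y^{(1)}\ne0$. Define $\mathbf u\in\R^M$ by
\[
\mathbf u(x)=M\big(K^N_{x,x^{(1)}}(0)\,r_0(x^{(1)})-K^N_{x,x^{(2)}}(0)\,r_0(x^{(2)})\big).
\]
As $N_*\to\infty$, both $h_0$ and $K^N(0)-A$ tend to zero in probability, the latter by Lemma \ref{lem:eta}. Hence, with probability at least $1/2$, we have $|h_0|\le1$ and $|\mathbf u|\ge\lambda_0|y^{(1)}|/2$. Fix such an initialization. Let $2/N\le t\le1$ and $n=\lfloor Nt\rfloor$. By Lemma \ref{lem:sgd} in setting (a), together with \eqref{eq:V} and \eqref{eq:step}, every sequence of samples gives $\|V_k\|+|r_k-r_0|\le Ct$ for $k\le n$.

Fix $j<n$. Compare two runs whose samples differ only at step $j$, where one uses $x^{(1)}$ and the other $x^{(2)}$. After that step the states differ by $O(1/N)$, and by \eqref{eq:step} the outputs differ by $(\mathbf u+O(t))/N$. Each later step changes these differences by at most $C/N$ times their total size, plus $C/N^2$. So they remain $O(1/N)$, and at step $n$ the outputs still differ by $(\mathbf u+O(t))/N$, whatever the other samples are.

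Fix $t$ small. Then $\E[g_n\mid\mathcal F_0,x_j]$ takes two values at distance at least $c/N$, each with probability at least $1/M$. Its variance given $\mathcal F_0$, summed over $\CX$, is thus at least $c/N^2$. The samples are independent, so Bessel's inequality shows that the corresponding variance of $g_n$ is at least $cn/N^2\ge c'/N$. This conditional variance is a lower bound for the conditional mean square error of any $\mathcal F_0$-measurable $\Psi$. \qed

\section{Proofs of the results of Section \ref{S:inner}}\label{A:inner}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
The matrices do not depend on the test input, so we take $x^{(0)}=0$. We define random vectors $U^\ell=(U^\ell_0,\dots,U^\ell_M)$ that describe rescaled differences of activations. Let $U^1_0=\sigma(0)$ and $U^1_i=\sigma(W^1_{0,1}\cdot x^{(i)})-\sigma(0)$. Given $\Lambda^\ell=\E[U^\ell(U^\ell)^\top]$, let $X\sim\mathcal N(0,v_{\ell+1}\Lambda^\ell)$ and
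\[
U^{\ell+1}_0=\sigma(\sqrt{q_\ell}X_0),\qquad U^{\ell+1}_i=X_i\int_0^1\sigma'\big(\sqrt{q_\ell}X_0+\theta\sqrt{\Pi_\ell}X_i\big)d\theta\quad(1\le i\le M).
\]
By induction, the activations $(\sigma(s_{x^{(i)}}))_{i=0}^M$ have under $\mu_\ell$ the law of $(U^\ell_0,(U^\ell_0+\sqrt{\Pi_{\ell-1}}U^\ell_i)_{i\ge1})$. By dominated convergence, $\Lambda^\ell$ is continuous on the closed cube. If $\sigma(0)=0$, then $U^\ell_0=0$ for all $\ell$, and we discard this coordinate.

We claim that $\Lambda^\ell$ is positive definite at every point of the cube. For $\ell=1$ this follows from Assumption \ref{ass:nd}. If it holds for $\ell$, then $X$ has full support, so an almost sure relation $\sum_ic_iU^{\ell+1}_i=0$ holds for all values of $X$. Differentiating in $X_i$ at $X=0$ gives $c_i\sigma'(0)=0$ for $i\ge1$. Evaluating at $X=0$ gives $c_0\sigma(0)=0$. This proves the claim.

By compactness, $\Lambda^\ell\asymp I$. Therefore, for $f\in\R^M$,
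\[
f^\top\Sigma^\ell f=\E\Big(U_0^\ell\sum_if_i+\sqrt{\Pi_{\ell-1}}\sum_if_iU^\ell_i\Big)^2\asymp\sigma(0)^2\Big(\sum_if_i\Big)^2+\Pi_{\ell-1}|f|^2 .
\]
By \eqref{eq:A}, $Mf^\top Af=f^\top\Sigma^mf+v_{m+1}\E[\tilde f^\top\Sigma^{m-1}\tilde f]$, where $\tilde f_i=f_i\sigma'(s_{x^{(i)}})$ and $s\sim\mu_m$. Each $s_{x^{(i)}}$ is a centered Gaussian variable of bounded variance, and $\sigma'(0)\ne0$. Hence $\E|\tilde f|^2\asymp|f|^2$, which gives the lower bound for $A$. Since $\E(s_{x^{(i)}}-s_{x^{(0)}})^2\le C\Pi_{m-1}$, we also have $\E(\sum_i\tilde f_i)^2\le C(\sum_if_i)^2+C\Pi_{m-1}|f|^2$. This gives the upper bound, because $\Pi_{m-1}\le\Pi_{m-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
In this proof vectors are indexed by $\CX$. In the joint limit $H_t$ and $A$ are deterministic, and $\E h_0=0$. By Theorem \ref{thm:joint},
\[
\Big|\Big(\sum_{x\in\CX}\Var h_t(x)\Big)^{1/2}-\big(\E|e^{-tA}h_0|^2\big)^{1/2}\Big|\le C_TN_*^{-1/2}.
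\]
Moreover, $c_T|h_0|\le|e^{-tA}h_0|\le|h_0|$. Fix $x\in\CX$ and let $\phi_\ell=\E\,\sigma(z^\ell_{0,1}(x))^2$, so that $\E h_0(x)^2=v_{m+1}q_m\phi_m$. Bounded values of $N_*$ are covered by enlarging $C_T$. It remains to show that $\phi_m\asymp\sigma(0)^2+\Pi_{m-1}$ for large $N_*$.

By \eqref{eq:lln} and Proposition \ref{prop:gap},
\begin{equation}\label{eq:phi}
\phi_{\ell+1}\ge c(\sigma(0)^2+\Pi_\ell)-CN_*^{-1/2}.
\end{equation}
As $\phi_m$ is bounded, this settles the case $\sigma(0)\ne0$.

If $\sigma(0)=0$, then $\frac12\sigma'(0)^2z^2-Cz^4\le\sigma(z)^2\le Cz^2$. Write $z^\ell$ for $z^\ell_{0,1}(x)$. Conditioning on layer $\ell$ gives $\E(z^{\ell+1})^2=v_{\ell+1}q_\ell\phi_\ell$ and $\E(z^{\ell+1})^4\le Cq_\ell^2\,\E(z^\ell)^4$. Thus $\E(z^{\ell+1})^4\le C\Pi_\ell^2$. We have $\phi_1\asymp1$. If $\phi_\ell\asymp\Pi_{\ell-1}$, then
\[
c\Pi_\ell-C\Pi_\ell^2\le\phi_{\ell+1}\le C\Pi_\ell .
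\]
This gives $\phi_{\ell+1}\asymp\Pi_\ell$ when $\Pi_\ell$ is below a fixed constant. Otherwise the lower bound follows from \eqref{eq:phi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}]
At $\eps=0$ the flow is $H_t|_\CX=(I-e^{-tA})\hat Y$. Since $\gamma_m\in(1/2,1)$, we have $\eps\to0$ and $h_0\to0$ in $L^p$. If the entries of $f\in\R^M$ sum to zero, then Proposition \ref{prop:gap} and the inequality $(1-e^{-\theta})^2\le\theta$ give
\begin{equation}\label{eq:slow}
|(I-e^{-tA})f|^2\le t\,f^\top Af\le Ct\,\Pi_{m-2}|f|^2 .
\end{equation}

In the first part $\Pi_{m-2}\to0$. By Theorem \ref{thm:joint}, $h_t|_\CX-(I-e^{-tA})\hat Y\to0$ in $L^p$, uniformly in $t\le T$. The claim follows from \eqref{eq:slow} and the symmetry of $A$, with $f$ the difference of two coordinate vectors.

For the second part, Proposition \ref{prop:gap} allows us to apply Theorem \ref{thm:long} with $T=\infty$ and $\tau=C/\Pi_{m-2}$. Since $\tau^3(\eps+N_*^{-1/2})\to0$,
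\[
\sup_{t\ge0}\big|\hat Y-h_t|_\CX-e^{-tA}\hat Y\big|\to0\quad\text{in probability}.
\]
The upper bound for $k_\delta$ follows from $|e^{-tA}\hat Y|\le e^{-t/\tau}|\hat Y|$. For the lower bound, let $f\ne0$ be the vector of centered labels, so that $f\cdot\hat Y=|f|^2$. By \eqref{eq:slow}, $f\cdot e^{-tA}\hat Y\ge|f|^2/2$ for $t\le c/\Pi_{m-2}$. On this interval $|e^{-tA}\hat Y|\ge|f|/2$, which proves the claim for $\delta<|f|/2$.
\end{proof}

\end{document}
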